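\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mS}{\mathcal S}
\newcommand{\mT}{\mathcal T}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\asinh}{arsinh}
\DeclareMathOperator{\Sym}{Sym}

\title{HierSinh: A near-optimal solution to the blocking problem\\
in hierarchical multi-label classification and testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we determine, up to logarithmic factors, how far evidence from the lower
levels of a label tree can make up for weak evidence at the upper levels. An explicit
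recursion assigns a difficulty to each positive node, for an arbitrary shape of the positive
subtree and arbitrary signal strengths. We give an algorithm, HierSinh, that finds each node
of small difficulty with high probability. It needs no knowledge of the signal, runs in
$O(n\log n)$ time, and controls the false discovery rate in finite samples on any forest
with independent null scores. Conversely, on regular forests with sparse positives, nodes of
large difficulty cannot be found even by a rule that is told the signal up to relabeling.
At fixed depth, HierSinh therefore matches the best possible recall on any number of top
levels, at the price of a polylogarithmic factor in the non-null $p$-values. The results
include a regime in which an uninformative node is found through descendants none of which
can be identified.
\end{abstract}

\section{Introduction}\label{sec:intro}
In hierarchical multi-label classification (HMC) the labels are arranged in a hierarchy,
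and an object that carries a label also carries all of its ancestors. Disease diagnosis and
gene function prediction are standard examples \citep{silla2011}. A local classifier first
scores every label separately and then converts the scores into calls that respect the
hierarchy. This second stage is also a multiple testing problem with nested hypotheses. Its
central obstacle is \emph{blocking}: a weak score near the top can suppress all the calls
beneath it, however strong the evidence there may be. Errors at the top matter most, since
the general categories are usually what a user needs to get right.

Earlier solutions are of three kinds. The first kind ranks the nodes. \citet{ho2018}
introduced HierLPR, which averages local precision rates (LPRs; \citealp{jiang2014}) along
chains so that strong nodes lift their ancestors. They proved that it maximizes a surrogate
for the area under the hit curve, and suggested carrying the idea over to hypothesis testing.
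The second kind computes posterior probabilities under a model of the labels and scores
\citep{barutcuoglu2006,ye2022}, which is optimal when that model is known. The third kind
controls an error rate such as the false discovery rate (FDR). Such procedures work from the
top down \citep{yekutieli2008,ramdas2019,bowers2026}, from the bottom up
\citep{li2019,lei2021}, or after combining the $p$-values of each node's descendants
\citep{bogomolov2021,loper2022}. The last two papers are the closest to this one in aim.
To our knowledge, none of these testing procedures has a matching bound on power, and it has
not been known which blocked nodes can be recovered at all.

Limits of this type are available in special cases. \citet{ingster1997} and
\citet{donoho2004} found when a single family of $p$-values reveals that it contains a sparse
signal. \citet{ariascastro2008} treated the detection of one path in a tree, and
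\citet{abraham2024} found the sharp multiple testing boundary without a hierarchy. For a
planted subgraph of known shape, \citet{lee2025} determined the recoverable fraction. A
fraction of the whole signal, however, says little about the top of a broad hierarchy, which
may hold a vanishing share of the positive nodes.

In this article we answer the question node by node. We define the evidence in a subtree by a
one-line recursion, and from it a difficulty $z_k^*$ for each positive node $k$. We then give
an algorithm, HierSinh, and prove three results about it.
\begin{enumerate}
\item Its statistic for a subtree extracts nearly all the evidence available to any test,
simultaneously for all shapes and strengths of the signal (Theorem~\ref{thm:evidence}).
\item It controls the FDR in finite samples, even though a node's score is used both to rescue
its ancestors and to call the node itself (Theorem~\ref{thm:fdr}).
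\item It finds $k$ when $z_k^*$ is below an inverse power of $\log n$, and no rule of reasonable
precision finds $k$ when $z_k^*$ is above a power of $\log n$ (Theorem~\ref{thm:main}).
\end{enumerate}
The guarantees for HierSinh hold on every forest. The impossibility statements concern forests
in which nodes of equal depth have equally many children.

Section~\ref{sec:notation} sets out the notation and assumptions. Section~\ref{sec:methods}
defines the difficulty, presents HierSinh and establishes its properties.
Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes.
The remaining proofs are in Appendix~\ref{app:proofs}.

\section{Notation and related concepts}\label{sec:notation}
This section describes the hierarchy, the scores, and the rules with which HierSinh is compared.

\subsection{Notation}
Let $\mS$ be a forest with $n\ge3$ nodes and $D$ levels. In HMC, each node is a
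(sample, label) pair. We add a virtual node $o$, at depth $0$, as the parent of all the roots.
The parent of $k$ is $\pa(k)$. The children of $v$ form its \emph{family} $\ch(v)$, of size
$d_v$. We write $\mS_k$ for the subtree consisting of $k$ and its descendants, and $\mT_\ell$
for the top $\ell$ levels of $\mS$. Logarithms are natural, and
$H_n=\sum_{i\le n}1/i\le2\log n$.

A subset of $\mS$ is \emph{consistent} if it contains all ancestors in $\mS$ of its members.
The set $I$ of positive nodes is consistent, and $I_\ell=I\cap\mT_\ell$. The FDR of a random
set $R$ of calls is $\bE[|R\setminus I|/\max(|R|,1)]$. We use the following fact twice: if
$y_{(1)}\ge y_{(2)}\ge\cdots$ are at most $n$ nonnegative numbers, then
\begin{equation}\label{eq:harmonic}
  \max_j\, j\,y_{(j)}\ \ge\ \frac1{H_n}\sum_j y_{(j)} .
\end{equation}

\subsection{Scores and competing rules}
\noindent\textbf{Scores.} The score of node $k$ is converted, through its distribution on
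negative instances, into a $p$-value $p_k\in(0,1)$. Error control needs only the following.
\begin{itemize}
\item[(A1)] The $p$-values of negative nodes are independent of one another and of the vector
$(p_k)_{k\in I}$, and each satisfies $\bP(p_k\le x)\le x$ for all $x$.
\end{itemize}
Statements about power use a model for the signal.
\begin{itemize}
\item[(A2)] $p_k=t_kU_k$, where the $U_k$ are independent and uniform on $(0,1)$,
$t_k\in(0,1]$, and $t_k=1$ for $k\notin I$.
\end{itemize}
A positive node may have $t_k=1$, in which case its own classifier is useless. We regard
$t=(t_k)$ as fixed, except in Corollary~\ref{cor:recall}, where it may be any random vector
independent of $U$. Every nonincreasing density on $(0,1)$ is a mixture of uniform densities on
intervals $(0,t)$ (Khintchine's theorem). Random $t$ therefore covers all independent scores
with nonincreasing $p$-value densities. This is the monotone LPR condition of
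\citet{jiang2014}, and it includes Gaussian shifts.

\medskip
\noindent\textbf{Informed rules.} The impossibility statements assume the following.
\begin{itemize}
\item[(A3)] The number $d_v$ depends only on the depth of $v$, and at most a fraction
$\rho\le1/2$ of each family is positive.
\end{itemize}
Under (A3), move the pair $(I,t)$ by a uniformly random automorphism $\sigma$ of the forest
before drawing the $p$-values. An \emph{informed rule} sees $(I,t)$ and the $p$-values, but not
$\sigma$, and returns a consistent set of calls. It may be randomized and has unlimited
computing power. We say that it calls $k$ if it calls $\sigma(k)$. For a rule that treats
siblings symmetrically, the relabeling has no effect. We write $P_k$ for the law of the
$p$-values on $\mS_k$ after a uniformly random automorphism of $\mS_k$, and $Q_k$ for the law of
independent uniform $p$-values on $\mS_k$.

\section{Methods}\label{sec:methods}
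We first define the quantity that decides whether a node can be found. We then give the
algorithm and its cutoff, and prove that it nearly attains this limit.

\subsection{A measure of evidence for subtrees}\label{sec:evidence}
Define
\[
 g(p)=\frac{p^{-1/2}}{2+\log(1/p)}\quad(p\le\tfrac12),\qquad g(p)=-g(1-p)\quad(p>\tfrac12).
\]
The function $g$ is decreasing. For uniform $U$, the variable $g(U)$ is symmetric and
$\bE g(U)^2=2/(2+\log2)\le1$. The strength of node $k$ is $a_k=g(\min(t_k,1/2))$ if $t_k<1$, and
$a_k=0$ if $t_k=1$. For $z>0$, define the \emph{evidence} $b_k(z)$ from the leaves upward by
\begin{equation}\label{eq:b}
 1+b_k(z)=(1+z\,a_k)\prod_{c\in\ch(k)}\Big(1+\frac{z\,b_c(z)}{\sqrt{d_k}}\Big).
\end{equation}
The parameter $z$ absorbs logarithmic factors. One should read $(1+b_k)^2$ as the size of the
likelihood ratio for the hypothesis that $k$ is positive. The recursion contains two
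mechanisms. A strong child multiplies this ratio by about $b_c^2/d_k$. Weak children act
together through $\sum_cb_c/\sqrt{d_k}$, which can be large when no child stands out.

A node $k\in\ch(v)$ \emph{passes at $z$} if, for some $j\ge1$, it belongs to a set of $j$ members
of $\ch(v)$ that all satisfy
\begin{equation}\label{eq:pass}
 z^2\,b_c(z)^2\ \ge\ d_v/j .
\end{equation}
This is the criterion of \citet{bh1995} applied to the evidence within one family. It becomes
easier to meet as $z$ grows. The \emph{difficulty} of $k$ is
\[
 z_k^*=\min\{z>0:\ k\text{ and all its ancestors in }\mS\text{ pass at }z\},
\]
with $z_k^*=\infty$ if there is no such $z$. In part (i) of Theorems~\ref{thm:evidence}
and~\ref{thm:main}, any $t_k\in(1/2,1)$ is rounded up to $1$ before these quantities are computed.

\subsection{A ranking algorithm for HMC: HierSinh}\label{sec:algorithm}
\begin{algorithm}[H]
\caption{The HierSinh algorithm.}\label{algo:main}
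\textbf{Input:} a forest $\mS$, $p$-values $(p_k)$, a level $\alpha\in(0,1)$, and the number
$\ell\le D$ of levels of interest.\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\STATE Set $\gamma=\frac1{24}\sqrt{\alpha/(DH_n)}$, and let
$\varphi(u)=e^{\asinh u}=u+\sqrt{1+u^2}$.
\FOR{each node $k$, from the leaves upward}
\STATE $Y_k=\asinh(\gamma g(p_k))+\sum_{c\in\ch(k)}\asinh(u_c)$ \ and \
$u_k=\gamma\sinh(Y_k)/\sqrt{d_{\pa(k)}}$.
\STATE $F_k=\max\{\varphi(u_k),\tfrac12\}^2$, \
$E_k=\varphi(\gamma g(p_k))^2\prod_{c\in\ch(k)}F_c$ \ and \ $x_k=4\gamma^2E_k/d_{\pa(k)}$.
\ENDFOR
\STATE Set $M_o=\infty$.
\FOR{each node $k$, with parent $v$, from the roots downward}
\STATE Let $r_k$ be the positive solution of $r=1+\sum_{c\in\ch(v),\,c\ne k}\min(1,rx_c)$.
\STATE $M_k=r_kx_k\min(1,M_v/F_k)$ \ and \ $m_k=\min(1,M_k)$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} the nodes $k\in\mT_\ell$ in decreasing order of
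$\max\{m_i:i\in\mS_k\cap\mT_\ell\}$, with ancestors first among ties.
\end{algorithm}

Line 3 is the data version of \eqref{eq:b}. Since $\asinh$ is linear near zero, weak children are
added with weight $1/\sqrt d$, as in Stouffer's combination. Since it is logarithmic at infinity,
strong children are combined on the log scale, as in Fisher's. Since it is odd, the messages of
negative nodes are exactly centered and need no calibration. Heavy-tailed transforms of
$p$-values have been used before to detect sparse signals in one family \citep{liu2020}.

In the downward pass, $r_k$ is a smoothed count of the promising siblings of $k$. Dividing by $F_k$
removes the help that $k$ gave to its parent, so that $k$ cannot use its own score twice. The right
side of line 8, divided by $r$, decreases strictly from $\infty$ to $0$. Hence $r_k$ is unique, and
\begin{equation}\label{eq:rk}
 y\le r_k\quad\Longleftrightarrow\quad y\le1+\sum_{c\in\ch(v),\,c\ne k}\min(1,yx_c)\qquad(y>0).
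\end{equation}
After sorting each family and storing partial sums, each $r_k$ is found by binary search. The
algorithm thus uses $O(n\log n)$ arithmetic operations and elementary function evaluations.

\begin{lemma}\label{lem:null}
Run the upward pass on $\mS_k$ with the $g(p_i)$ replaced by independent symmetric variables of
second moment at most $1$. Then $Y_k$ is symmetric and $\bE e^{2Y_k}\le\bE E_k\le2$. Under (A1),
$\bE E_k\le2$ for every negative $k$.
\end{lemma}

So $2/E_k$ is a valid $p$-value for node $k$. The next theorem shows that it is about
$(1+b_k)^{-2}$, and that no test has appreciable power at a much smaller level.

\begin{theorem}\label{thm:evidence}
Assume (A2), and let $k\in I$.
\begin{enumerate}
\item[(i)] On any forest and for any $\varepsilon\in(0,1)$, with probability at least
$1-\varepsilon$,
\[
 E_k\ \ge\ \tfrac\varepsilon4\,\big(1+b_k(\varepsilon\gamma/6)\big)^2 .
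\]
\item[(ii)] Assume also (A3), and let $z_0=30\log n$. If $b_k(z_0)<\sqrt n$, then every test
$\psi$ with values in $[0,1]$ satisfies
\[
 \int\psi\,dP_k\ \le\ \big(1+b_k(z_0)\big)^2\int\psi\,dQ_k+n^{-3}.
\]
\end{enumerate}
\end{theorem}
The proofs of Lemma~\ref{lem:null} and Theorem~\ref{thm:evidence} are deferred to
Appendices~\ref{app:null}--\ref{app:upper}.

\subsection{Cutoff selection}\label{sec:cutoff}
Let $m_{(1)}\ge m_{(2)}\ge\cdots$ be the values $m_k$, $k\in\mT_\ell$, and let
$N=1+\sum_{k\in\mT_\ell}m_k$. Let $\hat\jmath$ be the largest $j$ such that
\begin{equation}\label{eq:cutoff}
 j\,m_{(j)}\ \ge\ N/(2H_n),
\end{equation}
and $\hat\jmath=0$ if there is none. Let $R^0$ consist of the $\hat\jmath$ nodes with the largest
$m_k$. HierSinh calls the set $R_\ell$ formed by $R^0$ and its ancestors, which is an initial segment
of the ranking. Rule \eqref{eq:cutoff} is an instance of the e-BH procedure of \citet{wang2022}.

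\begin{theorem}\label{thm:fdr}
The set $R_\ell$ is consistent and contains every $k\in\mT_\ell$ with $M_k\ge1$. Under (A1), its FDR
is at most $\alpha$, for every forest and every joint law of the positive $p$-values.
\end{theorem}

\begin{proof}
Suppose that $h\ge1$ nodes of $\mT_\ell$ have $m_k=1$. Then $N\le2\sum_{\mT_\ell}m_k$, so by
\eqref{eq:harmonic} some $j$ satisfies \eqref{eq:cutoff}. If $j<h$, then $h\,m_{(h)}=h\ge j\,m_{(j)}$,
so $h$ satisfies it too. Thus $\hat\jmath\ge h$, which proves the first claim.

For $k\in\ch(v)$ put $\omega_k=M_k/E_k=(4\gamma^2/d_v)\,r_k\min(1,M_v/F_k)$. When $v\ne o$ we have
$M_v/F_k=\omega_v\cdot(E_v/F_k)$, and $E_v/F_k$ is the product of the other factors of $E_v$. By
induction from the top, $\omega_k$ does not depend on the $p$-values in $\mS_k$, and it is
nonincreasing in all the others. Each $E_k$ is nonincreasing in every $p$-value, and hence so are
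$m_k$ and $N$. We claim that, for all values of the data,
\begin{equation}\label{eq:budget}
 \sum_{k\in\mT_\ell}\omega_k\ \le\ 144\gamma^2N .
\end{equation}

To prove it, note that $\varphi(u)\le1+2\max(u,0)$ and $\sinh Y_k\le e^{Y_k}/2\le\sqrt{E_k}/2$. Therefore
\begin{equation}\label{eq:F}
 \tfrac14\le F_k\le\big(1+\sqrt{x_k}/2\big)^2\le\max(4,x_k).
\end{equation}
With $m_o=1$, and using $r_k\ge1$, this gives
\begin{equation}\label{eq:two}
 \min(1,M_v/F_k)\le4m_v,\qquad
 m_k\ge\min\Big\{1,\frac{m_vr_kx_k}{\max(4,x_k)}\Big\}\ge\frac{m_v}4\min(1,r_kx_k).
\end{equation}
Let $r$ be the positive solution of $r=1+\sum_{c\in\ch(v)}\min(1,rx_c)$. Clearly $r_k\le r$. Also
$1+\sum_{c\ne k}\min(1,rx_c/2)\ge1+(r-2)/2=r/2$, so $r\le2r_k$ by \eqref{eq:rk}. Combining these
facts with \eqref{eq:two},
\[
 \sum_{k\in\ch(v)}\omega_k\le16\gamma^2m_vr
 \le16\gamma^2m_v\Big(1+2\sum_{k\in\ch(v)}\min(1,r_kx_k)\Big)
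 \le16\gamma^2m_v+128\gamma^2\sum_{k\in\ch(v)}m_k .
\]
Summing over all $v$ of depth less than $\ell$, including $o$, proves \eqref{eq:budget}.

Now let $k$ be negative, and condition on the $p$-values outside $\mS_k$. This fixes $\omega_k$, and
the $p$-values in $\mS_k$ remain independent. By the inequality of \citet{harris1960}, a nonincreasing
and a nondecreasing function of independent variables have nonpositive covariance. Apply it to $E_k$
and $1/N$, and use Lemma~\ref{lem:null}:
\[
 \bE[m_k/N]\le\bE[\omega_kE_k/N]\le2\,\bE[\omega_k/N].
\]
Every $k\in R^0$ satisfies $1/|R^0|\le2H_nm_k/N$. By \eqref{eq:budget}, the FDR of $R^0$ is
therefore at most $576\gamma^2H_n=\alpha/D$. Finally, each negative node of $R_\ell$ lies on the path
from a root to a negative node of $R^0$. So $|R_\ell\setminus I|\le D\,|R^0\setminus I|$, and the
theorem follows.
\end{proof}

\subsection{Optimality of HierSinh}\label{sec:optimality}
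For an informed rule, let $V_v$ and $T_v$ be the numbers of negative and of positive children of $v$
that it calls. For $\varepsilon\in(0,1)$ set
\[
 z_1=\frac{\varepsilon\gamma}{18D},\qquad z_2=\frac{30\log n}{\varepsilon},\qquad
 z_3=\frac{30(2\log n)^{D+1}}{\varepsilon}.
\]

\begin{theorem}\label{thm:main}
Assume (A2) throughout, and (A3) in parts (ii) and (iii).
\begin{enumerate}
\item[(i)] If $k\in I_\ell$ and $z_k^*\le z_1$, then $\bP(k\in R_\ell)\ge1-\varepsilon$.
\item[(ii)] Let an informed rule satisfy $\bE V_v\le1+\bE T_v$ for all $v\in I\cup\{o\}$. If $k\in I$
and $z_k^*>z_2$, then the rule calls $k$ with probability at most $\varepsilon+120\rho$.
\item[(iii)] Let any informed rule make $V$ false calls in $\mT_\ell$. The expected number of nodes
$k\in I_\ell$ with $z_k^*>z_3$ that it calls is at most $(\varepsilon+40\rho)(|I_\ell|+\bE V)$.
\end{enumerate}
\end{theorem}

For fixed $\alpha$ and $\varepsilon$, the gap between (i) and (ii) is $z_2/z_1=O((D\log n)^{3/2})$. The
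condition in (ii) asks for a precision of about one half in each family. A statement about a single
node needs some local condition, because a rule could spend all its false calls on one family.
Part (iii) needs no such condition.

\begin{proof}
(i) Let $\varepsilon'=\varepsilon/(3D)$, so that $z_1=\varepsilon'\gamma/6$. Let $i$ be $k$ or one of its
ancestors, with parent $v$. There is a set $B\ni i$ of $j$ siblings satisfying \eqref{eq:pass} at
$z_1$. By Theorem~\ref{thm:evidence}(i), each $c\in B$ has, with probability at least
$1-\varepsilon'$,
\[
 x_c\ge\gamma^2\varepsilon'\,b_c(z_1)^2/d_v\ge36/(\varepsilon'j)\ge8/j .
\]
By Markov's inequality, with probability at least $1-3\varepsilon'$ this holds for $j'\ge j/2$ members of
$B$, including $i$. Then \eqref{eq:rk} gives $r_i\ge j'$, and so $r_ix_i\ge4$. With probability at least
$1-\varepsilon$ this happens along the whole path to $k$. By \eqref{eq:F}, $M_v\ge1$ then implies
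$M_i\ge r_ix_i/\max(4,x_i)\ge1$. Thus $M_k\ge1$, and $k\in R_\ell$ by Theorem~\ref{thm:fdr}.

The other two parts rest on the following bound, whose proof is deferred to Appendix~\ref{app:call}.
\begin{lemma}\label{lem:call}
Assume (A2) and (A3). For every informed rule, every positive $k\in\ch(v)$ and every $z\ge z_0$,
\[
 \bP(k\text{ is called})\ \le\ 20\,\big(1+b_k(z)\big)^2\,(1+\bE V_v)/d_v .
\]
\end{lemma}

(ii) Suppose that $k$ is called with probability greater than $\varepsilon+120\rho$. In particular
$40\rho<1/3$. Let $i\in\ch(v)$ be $k$ or one of its ancestors. By consistency, $i$ is called at least as
often as $k$. Put $f=1+\bE V_v$ and $y_c=\min\{1,40fb_c(z_0)^2/d_v\}$. By Lemma~\ref{lem:call}, each
positive $c\in\ch(v)$ is called with probability at most $40f/d_v+y_c$.

The family has between $1$ and $\rho d_v$ positive members, so $f\le2+\bE T_v\le3\rho d_v$. It follows
that $y_i>\varepsilon$. Moreover,
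\[
 f\le2+40\rho f+\sum_cy_c\le\frac f3+\frac3\varepsilon\sum_cy_c ,
\]
so $\sum_cy_c\ge\varepsilon f/5$. By \eqref{eq:harmonic}, for some $j$ there are $j$ children with
$y_c\ge\varepsilon f/(5H_nj)$. This last quantity is at most $1$, so $y_i\ge\varepsilon^2f/(5H_nj)$. Hence
these $j$ children and $i$ all satisfy $b_c(z_0)^2\ge\varepsilon^2d_v/(200H_nj)$. Since $z_2\ge z_0$ and
$z_2^2\ge200H_n/\varepsilon^2$, node $i$ passes at $z_2$. This holds for every $i$ on the path, so
$z_k^*\le z_2$.

(iii) Under (A3), the product of the family sizes along a downward path is at most $n$. Also
$b_v(z)\ge b_c(z)/\sqrt{d_v}$ for $c\in\ch(v)$ and $z\ge1$. Therefore, for $z\ge1$,
\begin{equation}\label{eq:desc}
 b_k(z)<\sqrt n\quad\Longrightarrow\quad b_i(z)<n\ \text{ for all }i\in\mS_k .
\end{equation}
For the rest of the proof, evidence and passing are evaluated at $z_3$. Assign each $k\in I_\ell$ with
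$z_k^*>z_3$ to the lowest node on the path from its root to $k$ that does not pass. Let $s_i$ be the
number of nodes assigned to $i$. By consistency it suffices to bound
$\sum_is_i\,\bP(i\text{ is called})$.

Let $i$ be a node that does not pass. Then $b_i<\sqrt n$. If a node $w\in\mS_i$ has exactly $j\ge1$
passing children, each of them satisfies \eqref{eq:pass} with this $j$. By \eqref{eq:b} and
\eqref{eq:desc},
\[
 1+n>1+b_w\ge(1+j^{-1/2})^j\ge2^{\sqrt j}.
\]
So $j\le J:=(2\log n)^2$, and $s_i\le J^D$. The same display shows that $b_i\ge1$ if $s_i>1$. In all
cases, $s_i(1+b_i)^2\le2+4J^Db_i^2$.

Sort a family $\ch(v)$ by decreasing evidence. If its $h$th member does not pass, that member has
$b^2<d_v/(hz_3^2)$. So the members that do not pass have $\sum b_i^2\le d_vH_n/z_3^2$. By
Lemma~\ref{lem:call}, the family contributes at most
\[
 (1+\bE V_v)\big(40\rho+80J^DH_n/z_3^2\big)\le(1+\bE V_v)(40\rho+\varepsilon).
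\]
Summing over the families that meet $I_\ell$, of which there are at most $|I_\ell|$, completes the proof.
\end{proof}

The theorem yields a comparison that does not mention the difficulty.

\begin{corollary}\label{cor:recall}
Assume (A2) and (A3), with $t$ possibly random, and let $K=2(z_3/z_1)^{8(D+1)}$. Let $R'\subseteq\mT_\ell$ be
any informed rule with FDR at most $\alpha'$. Run HierSinh after dividing by $K$ every $p_k$ with
$t_k<1$. Then
\[
 \bE|R_\ell\cap I_\ell|\ \ge\ \bE|R'\cap I_\ell|-(2\alpha'+4\varepsilon+120\rho)\,|I_\ell| .
\]
If $R'$ makes at most $2|I_\ell|$ false calls on average, the term $2\alpha'$ can be dropped.
\end{corollary}

\begin{proof}
The event $|R'|>2|I_\ell|$ forces a false discovery proportion above $1/2$, so it has probability at most
$2\alpha'$. Replacing $R'$ by the empty set on that event loses at most $2\alpha'|I_\ell|$ true calls on
average. We may thus assume $\bE V\le2|I_\ell|$. Apply Theorem~\ref{thm:main}(iii) given $t$, and average:
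\[
 \bE|R'\cap I_\ell|\le\bE\,|\{k\in I_\ell:z_k^*\le z_3\}|+(3\varepsilon+120\rho)|I_\ell| .
\]
On $(0,1/2]$, the derivative of $\log g$ with respect to $\log(1/p)$ is at least $1/8$. So the division
leaves no $t_k$ in $(1/2,1)$, and multiplies each $a_k$ by at least $(K/2)^{1/8}=(z_3/z_1)^{D+1}$.
By \eqref{eq:b}, $z\,b_k(z)$ is a polynomial in $z$ and the $a_i$ with nonnegative coefficients. A monomial
containing $h\ge1$ of the $a_i$ has degree at most $Dh+1\le(D+1)h$ in $z$, and there is no monomial with
$h=0$. Hence a node that passed at $z_3$ before the division passes at $z_1$ after it.
Theorem~\ref{thm:main}(i) finishes the proof.
\end{proof}

For fixed $D$, $\alpha$ and $\varepsilon$, the factor $K$ is at most a power of $\log n$. Dividing a $p$-value by
$K$ moves a Gaussian score of order $\sqrt{\log n}$ by $O(\log\log n/\sqrt{\log n})$. Nodes with useless
classifiers are left unchanged.

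\section{Examples}\label{sec:examples}
In both examples $D\ge2$ is fixed, every family has size $d\to\infty$, and exactly one root is positive. Then
$z_1$, $z_2$ and $z_3$ are all $d^{o(1)}$, so Theorem~\ref{thm:main} gives exact boundaries for the
exponents. ``Found'' refers to part (i) of the theorem, and ``cannot be found'' to part (ii).

\subsection{A single chain}
Let $I$ be a chain whose node at depth $i$ has $t=d^{-\theta_i}$, with $\theta_i>0$. By \eqref{eq:b}, that
node has $b^2=d^{e_i+o(1)}$, where $e_D=\theta_D$ and $e_i=\theta_i+\max(e_{i+1}-1,0)$. The root is
therefore found if
\[
 \max_{h\le D}\ \frac{\theta_1+\dots+\theta_h}{h}>1,
\]
and cannot be found if this maximum is less than $1$. The left side is the largest initial average, which
is the quantity that the chain-merging step of \citet{ho2018} maximizes. On a chain, their averaging
principle thus gives the right boundary when it is applied to log $p$-values.

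\subsection{Rescue by descendants that cannot be identified}
Let every positive node at depth $i<D$ have $\lceil d^{\kappa_i}\rceil$ positive children, with
$0<\kappa_i<1$. Let only the leaves be informative, with $t=d^{-\theta}$ and $\theta>0$. If the positive
children of a node at depth $i$ have $b^2=d^{e+o(1)}$, then
\[
 \Big(\sum_czb_c/\sqrt d\Big)^2=d^{\,e+2\kappa_i-1+o(1)} .
\]
When this exponent is negative, it is also the exponent of $b^2$ at the parent. When it is positive, the
evidence of the parent and of all its ancestors exceeds every power of $d$. The root is therefore found if
\[
 \theta>\min_{1\le i<D}\ \sum_{h=i}^{D-1}(1-2\kappa_h),
\]
and cannot be found if the strict inequality is reversed.

Take $D=4$, $(\kappa_1,\kappa_2,\kappa_3)=(0.1,0.6,0.2)$ and $\theta=0.5$. The boundary is $0.4$, so HierSinh
finds the root, and it finds each of the root's positive children. All these nodes have uniform $p$-values,
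so a top-down test of their own scores is blocked. The positive nodes at depths $3$ and $4$ do not pass and
cannot be found. The signal is visible only when the leaves are pooled at an intermediate level. The table
shows the count of leaves with $p\le d^{-1/2}$ below a positive node.
\begin{center}
\begin{tabular}{c|cc}
\hline
Depth of the node & Excess due to the signal & Null standard deviation\\
\hline
3 & $d^{0.2}$ & $d^{0.25}$\\
2 & $d^{0.8}$ & $d^{0.75}$\\
1 & $d^{0.9}$ & $d^{1.25}$\\
\hline
\end{tabular}
\end{center}
HierSinh uses the informative level without being told which one it is.

\section{Conclusions}\label{sec:conclusion}
We have shown that recursion \eqref{eq:b} determines, up to logarithmic factors, which nodes of a regular
label tree with sparse positives can be recovered. HierSinh attains this limit node by node, respects the
hierarchy, and controls the FDR on any chosen number of top levels.

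The results have limitations. The constants are conservative and the method has not been tested on data, so
the guarantees are informative mainly for broad hierarchies. Error control assumes independent null scores.
The power guarantees also assume exactly uniform null $p$-values, and conservative ones can cancel real
evidence. We do not know the smallest possible factor $K$ in Corollary~\ref{cor:recall}. Extending the
characterization to directed acyclic graphs is also open, since the proofs use the disjointness of sibling
subtrees.

\appendix
\section{Proofs of Theorems}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:null}}\label{app:null}
For a symmetric variable $u$ of finite variance,
$\bE\varphi(u)^2=\bE[1+2u^2+2u\sqrt{1+u^2}]=1+2\bE u^2$. Also $\varphi(u)<1/2$ only if $u<-3/4$, so
$\max\{\varphi(u),1/2\}^2\le\varphi(u)^2+u^2$.

We use induction from the leaves. If the claim holds for the children $c$ of $k$, then the $u_c$ are
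independent and symmetric, and $\bE\sinh^2Y_c=(\bE e^{2Y_c}-1)/2\le1$. So $Y_k$ is symmetric and
$\bE u_c^2\le\gamma^2/d_k$. Since $e^{2Y_k}\le E_k$,
\[
 \bE e^{2Y_k}\le\bE E_k\le(1+2\gamma^2)\prod_{c\in\ch(k)}(1+3\gamma^2/d_k)\le e^{5\gamma^2}\le2 .
\]
If $k$ is negative, so is all of $\mS_k$. As $E_k$ is nonincreasing in each $p$-value, its mean under (A1) is at
most its mean under independent uniform $p$-values. \qed

\subsection{Proof of Theorem~\ref{thm:evidence}(i)}\label{app:lower}
Let $z=\varepsilon\gamma/6$, and recall that here $a_i=0$ whenever $t_i>1/2$. We compare the upward pass with a
baseline run in which $g(p_i)$ is replaced by $G_i=0$ if $t_i\le1/2$, and by $G_i=g(U_i)$ otherwise. Denote the
baseline values by $Y_i^0$ and $u_i^0$. Since $g(p_i)\ge G_i$, we have
$\Delta_i:=e^{Y_i-Y_i^0}-1\ge0$ for all $i$. Lemma~\ref{lem:null} gives $\bE e^{-2Y_i^0}\le2$.

\emph{Step 1: a recursion for $\Delta$.} By definition,
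\[
 1+\Delta_i=\frac{\varphi(\gamma g(p_i))}{\varphi(\gamma G_i)}
 \prod_{c\in\ch(i)}\frac{\varphi(u_c)}{\varphi(u_c^0)} .
\]
The first ratio is at least $1+za_i$. This is clear if $t_i>1/2$. Otherwise it follows from
$\varphi(u)\ge1+u$ and $g(p_i)\ge a_i$. For a child $c$ we have
$u_c-u_c^0\ge\gamma e^{Y_c^0}\Delta_c/(2\sqrt{d_i})$. The function $\varphi$ is convex,
$\varphi'(u)/\varphi(u)=(1+u^2)^{-1/2}$, and $\sqrt{1+(u_c^0)^2}\le\cosh Y_c^0$. Therefore
\[
 \frac{\varphi(u_c)}{\varphi(u_c^0)}\ge1+\frac{u_c-u_c^0}{\cosh Y_c^0}
 \ge1+\frac{\zeta_c\Delta_c}{\sqrt{d_i}},
 \qquad\text{where }\zeta_c=\frac{\gamma}{1+e^{-2Y_c^0}} .
\]
So $\Delta$ dominates the solution of \eqref{eq:b} in which the factor $z$ in front of each $b_c$ is replaced by
$\zeta_c$. Expanding that solution,
\[
 \Delta_k\ \ge\ \sum_{A\subseteq\mS_k\setminus\{k\}}w_A\prod_{c\in A}\frac{\zeta_c}{z},
\]
where the weights $w_A\ge0$ are deterministic and sum to $b_k(z)$.

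\emph{Step 2: all the $\zeta_c$ at once.} Suppose $b_k(z)>0$, and put $\nu_c=\sum_{A\ni c}w_A/b_k(z)$. By Jensen's
inequality and $\log y\ge1-1/y$,
\[
 \log\frac{\Delta_k}{b_k(z)}\ \ge\ \sum_c\nu_c\log\frac{\zeta_c}z\ \ge\ \sum_c\nu_c-\sum_c\nu_c\frac z{\zeta_c}.
\]
Now $\bE[z/\zeta_c]\le3z/\gamma=\varepsilon/2$ for every $c$. By Markov's inequality, the right side is negative with
probability at most $\varepsilon/2$. No independence among the $\zeta_c$ is needed. Thus
$\bP\{\Delta_k<b_k(z)\}\le\varepsilon/2$, and this is trivially true if $b_k(z)=0$.

Finally, $\bP(e^{2Y_k^0}<\varepsilon/4)\le(\varepsilon/4)\,\bE e^{-2Y_k^0}\le\varepsilon/2$. Outside these two events,
$E_k\ge e^{2Y_k^0}(1+\Delta_k)^2\ge(\varepsilon/4)(1+b_k(z))^2$. \qed

\subsection{Proof of Theorem~\ref{thm:evidence}(ii)}\label{app:upper}
The idea is that hiding one subtree among $d$ null subtrees divides its evidence by about $\sqrt d$. The same
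effect underlies privacy amplification by shuffling \citep{erlingsson2019,feldman2021}. We apply it to one
child at a time and iterate up the tree.

For probability laws $P$ and $Q$, write $P\approx_{\beta,\delta}Q$ if $|P\psi-Q\psi|\le\beta\,Q\psi+\delta$ for all
measurable $\psi$ with values in $[0,1]$, where $P\psi=\int\psi\,dP$. This relation has three properties.
\begin{enumerate}
\item[(a)] It is preserved when the same Markov kernel is applied to both laws.
\item[(b)] If $P\approx_{\beta,\delta}P'$ and $P'\approx_{\beta',\delta'}Q$, then $P\approx_{\beta'',\delta''}Q$ with
$1+\beta''=(1+\beta)(1+\beta')$ and $\delta''=\delta+(1+\beta)\delta'$.
\item[(c)] If $P\approx_{\beta,\delta}Q$ and $P\ll Q$, then some law $P'$ within total variation distance $\delta$ of $P$
satisfies $|dP'/dQ-1|\le\beta$.
\end{enumerate}
Properties (a) and (b) follow directly from the definition. For (c), clip $dP/dQ$ to $[1-\beta,1+\beta]$. This removes
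mass $\delta_1\le\delta$ and adds mass $\delta_2\le\delta$. Restore total mass one by moving values of the density toward
$1$. The total change in $L^1(Q)$ is at most $\delta_1+\delta_2+|\delta_1-\delta_2|\le2\delta$.

Write $b_i=b_i(z_0)$, $\beta_i=(1+b_i)^2-1$ and $L=10\log n$, so that $z_0=3L$ and $L>9$. By \eqref{eq:desc}, which uses
only \eqref{eq:b} and (A3), $b_i<n$ throughout $\mS_k$. We show by induction from the leaves that every positive
$i\in\mS_k$ satisfies
\begin{equation}\label{eq:induction}
 P_i\approx_{\beta_i,\delta_i}Q_i,\qquad\delta_i=2(1+n)^4n^{-10}\,(|\mS_i|-1).
\end{equation}
This proves the theorem, since $\delta_k\le2(4/3)^4n^{-5}\le n^{-3}$ for $n\ge3$.

Let $i$ have $d$ children, of which those numbered $1,\dots,j$ are positive, with $j\le d/2$. The child subtrees are
isomorphic, and we denote their common null law by $Q$. Write $\Sym(\cdot)$ for the law of independent draws from the
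listed laws, placed in uniformly random order. Then $P_i$ is the product of the law of $p_i$ and
$\Sym(P_1,\dots,P_j,Q,\dots,Q)$. By the induction hypothesis and (c), we may replace each $P_c$ by a law $P_c'$ whose
density $\Lambda_c=dP_c'/dQ$ satisfies $|\Lambda_c-1|\le\beta_c$. This changes $P_i$ by at most $\sum_{c\le j}\delta_c$ in
total variation.

\emph{Step 1: one child.} Under $Q$, the variable $\Lambda_c$ has mean $1$ and lies in $[0,1+\beta_c]$. Its variance is at
most $\min(\beta_c,\beta_c^2)\le9b_c^2$. For $s\ge d/2$, the law $\Sym(P_c',Q,\dots,Q)$ on $s$ subtrees has density
$\bar\Lambda$ with respect to $Q^s$, where $\bar\Lambda$ is the average of $\Lambda_c$ over the $s$ subtrees. By
Bernstein's inequality, outside an event of $Q^s$-probability at most $2e^{-L}$,
\[
 |\bar\Lambda-1|\le\sqrt{\frac{18b_c^2L}{s}}+\frac{\beta_cL}{s}
 \le6\sqrt L\,y+2L(2y+y^2)\le(1+z_0y)^2-1=:w_c,\qquad y=\frac{b_c}{\sqrt d}.
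\]
On that event we still have $|\bar\Lambda-1|\le\beta_c\le(1+n)^2$. Hence
$\Sym(P_c',Q,\dots,Q)\approx_{w_c,\eta}Q^s$ with $\eta=2(1+n)^2n^{-10}$.

\emph{Step 2: all the children.} For $0\le c\le j$, let $\Pi_c=\Sym(P_1',\dots,P_c',Q,\dots,Q)$ on $d$ subtrees. Take
$s=d-c+1$ in Step 1. Apply to both laws the kernel that appends independent draws from $P_1',\dots,P_{c-1}'$ and
shuffles the result. By (a), $\Pi_c\approx_{w_c,\eta}\Pi_{c-1}$. By (b), with $W=\prod_{c\le j}(1+w_c)$,
\[
 \Pi_j\approx_{W-1,\ j\eta W}Q^d .
\]

\emph{Step 3: the node's own $p$-value.} We claim that the density of $p_i$ differs from $1$ by at most
$(1+z_0a_i)^2-1$. This is trivial if $t_i=1$. Otherwise put $t=\min(t_i,1/2)$, so that the difference is at most $1/t$.
If $t<n^{-28}$, then $z_0a_i\ge z_0g(n^{-28})\ge n^{14}$, which contradicts $z_0a_i\le b_i<n$. So
$2+\log(1/t)\le z_0$ and $z_0a_i\ge t^{-1/2}$, which proves the claim.

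By \eqref{eq:b}, $(1+z_0a_i)^2W=(1+b_i)^2\le(1+n)^2$. Combining Steps 2 and 3 through (a) and (b), and adding the cost of
the replacement, gives $P_i\approx_{\beta_i,\delta}Q_i$ with
$\delta=\sum_{c\le j}\delta_c+j\eta(1+n)^2\le\delta_i$. This is \eqref{eq:induction}. \qed

\subsection{Proof of Lemma~\ref{lem:call}}\label{app:call}
By monotonicity in $z$ we may take $z=z_0$. Put $W=(1+b_k(z_0))^2$. We may assume $b_k(z_0)<\sqrt n$, since otherwise the
bound exceeds $1$. Let $s\ge d_v/2$ be the number of negative children of $v$.

Condition on the restriction of $\sigma$ to $I\setminus\mS_k$. Then $\sigma(k)$ is uniform over $s+1$ candidate children of
$\sigma(v)$. Its subtree has law $P_k$, the other $s$ candidate subtrees have law $Q_k$, and they are independent given
$\sigma(k)$. The $p$-values outside these subtrees carry no further information about $\sigma(k)$. Let $\Lambda=dP_k/dQ_k$,
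and let $\Lambda(c)$ be its value on the subtree of candidate $c$. The posterior probability that $c=\sigma(k)$ is
$\pi_c=\Lambda(c)/\sum_{c'}\Lambda(c')$. At most $1+V_v$ candidates are called. So, with $\lambda=4W/s$,
\begin{equation}\label{eq:split}
 \bP(k\text{ is called})\le\bP(\pi_{\sigma(k)}>\lambda)+\bE\sum_{c\text{ called}}\pi_c\mathbf 1\{\pi_c\le\lambda\}
 \le\bP(\pi_{\sigma(k)}>\lambda)+\lambda(1+\bE V_v).
\end{equation}

If $\pi_{\sigma(k)}>\lambda$, then either $\Lambda(\sigma(k))>2W$, or the sum of $\Lambda(c)$ over the $s$ negative candidates is
less than $s/2$. For the first event, Theorem~\ref{thm:evidence}(ii) gives
\[
 P_k(\Lambda>2W)\le W\,Q_k(\Lambda>2W)+n^{-3}\le\tfrac12P_k(\Lambda>2W)+n^{-3},
\]
so its probability is at most $2n^{-3}\le W/s$. For the second, the same theorem with $\psi=\mathbf 1\{\Lambda>W\}$ shows that
$\min(\Lambda,W)$ has mean at least $1-n^{-3}\ge0.96$ under $Q_k$. Its variance is at most $W$. By Chebyshev's inequality,
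the second event has probability at most $W/(0.46^2s)\le5W/s$. Substituting in \eqref{eq:split} gives the bound
$10W(1+\bE V_v)/s\le20W(1+\bE V_v)/d_v$. \qed

\end{document}
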